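# Logarithmic Regret Is Generic for Bandit Problems Beyond Cumulative Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker pulls bandit arms for $T$ rounds and is paid a nonlinear function of the empirical reward distribution. The benchmark is the best adaptive policy that knows the arms. Existing general guarantees of order $\log T/T$ need a smooth criterion together with a single optimal arm or a curvature condition. We remove these requirements for *tame* criteria, a class that contains every Lipschitz function of finitely many reward statistics written with algebraic operations, $\exp$, $\log$, $\max$ and $\min$. For each such criterion and almost every instance, the optimal regret is $(\mathcal C+o(1))\log T/T$, where $\mathcal C$ is the value of an explicit linear program. The same holds in Markov decision processes with positive transition probabilities. Tameness cannot be dropped: some Lipschitz criterion forces regret of order nearly $T^{-5/6}$ on a set of instances of positive measure.

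## 1 Introduction

A decision maker repeatedly chooses among $K$ alternatives, each of which yields rewards from an unknown distribution. After $T$ rounds the rewards have an empirical distribution $\hat F_T$, which is scored by a criterion $U$. The regret of a policy is the amount by which its expected score falls short of an oracle's. The oracle knows the distributions and may react to the rewards it sees.

When $U$ is the mean, the optimal regret is an explicit constant times $\log T/T$ (Lai and Robbins, 1985). Cassel, Mannor and Zeevi (2023), henceforth CMZ, introduced the problem for general $U$. They obtain regret $O(\log T/T)$ for smooth criteria under a gap condition, and $\tilde O(1/\sqrt T)$ without smoothness. Both bounds assume that no mixture of arms beats the best arm.

**Main research questions.** CMZ regard this last assumption as apparently essential for the fast rate. Their open problems include criteria that are not quasiconvex, lower bounds, and Markov dynamics. We ask whether there is a Lai–Robbins theorem that covers these cases together. The obstacle is the oracle. When a mixture is optimal, the oracle uses feedback to steer $\hat F_T$, and steering can be worth order $1/\sqrt T$. A learner must recover almost all of this gain.

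**Main contributions.** For every tame criterion and almost every instance, we prove the following.

1. The oracle's value is within $O(1/T)$ of the value of the best mixture. Markov policies come within $O(1/\sqrt T)$ of the oracle, and this order cannot be improved in general.
2. A single learning policy has regret $(\mathcal C+o(1))\log T/T$, and no consistent policy has a smaller constant. If the optimal mixture uses every arm, the regret is $O(1/T)$.

These results cover bandits and Markov decision processes with positive transitions, with nonparametric reward distributions. We also show that they fail for general Lipschitz criteria.

**Previous work.** Vakili and Zhao (2016) give logarithmic upper and lower bounds for mean-variance. Baudry et al. (2021) find the optimal constant for CVaR, for a regret that adds up per-arm gaps. For concave Lipschitz objectives, Agrawal and Devanur (2014) obtain the rate $\tilde O(1/\sqrt T)$, and Cheung (2019) treats Markov dynamics. Berthet and Perchet (2017) reach nearly $1/T$ for smooth, strongly concave functions of the pull frequencies. Logarithmic regret is also known for nondegenerate bandits with knapsacks (Flajolet and Jaillet, 2015; Li et al., 2021).

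Closest in motivation are Tatlı et al. (2025a,b). They study distortion riskmetrics with optimal mixtures and bound the pseudo regret by a criterion-dependent power of $\log T/T$. Carrasco and Cholaquidis (2026) treat differentiable concave criteria by mirror ascent. These works compete with a static mixture. Mutti et al. (2023) show that history dependence matters when a single trajectory is scored.

We borrow three ideas. Re-solving a fluid problem to obtain bounded loss comes from revenue management (Jasin and Kumar, 2012). The exploration program has the form of Graves and Lai (1997), and we implement it in stages as do Lattimore and Szepesvári (2017). The generic good behavior of semialgebraic optimization problems is a theme of Bolte et al. (2011).

**Organization.** Section 2 gives an example and Section 3 the model. Section 4 states the main results, with sketches, and Section 5 applies them. Section 6 presents the negative result. Complete proofs are in the appendices.

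## 2 A Motivating Example

In a clinical trial, let reward $0$ denote a fatality. We penalize fatality rates above $\alpha$:
$$U(F)=\operatorname{mean}(F)-\gamma\,(F(\{0\})-\alpha)_+ .$$
Two drugs have means $\mu_1>\mu_2$ and fatality rates $x_1>\alpha>x_2>0$. Suppose that $\beta=(\mu_1-\mu_2)/(x_1-x_2)<\gamma$. The best mixture then has fatality rate exactly $\alpha$, so it sits at the kink of $U$ on an open set of instances. Call its value $V$.

The quantity $\mu_i-\beta x_i$ is the same for both drugs. Writing $\hat x=\hat F_T(\{0\})$, every policy therefore satisfies
$$\mathbf E\,U(\hat F_T)\le V-\min(\beta,\gamma-\beta)\,\mathbf E|\hat x-\alpha| .$$
If the policy ignores the outcomes, the Berry–Esseen theorem gives $\mathbf E|\hat x-\alpha|\ge c/\sqrt T$. A policy that switches drugs according to the running fatality count loses only $O(1/T)$.

Although $U$ has a kink at the optimum, $V$ and the optimal weights are rational functions of $(\mu_i,x_i)$. Our analysis uses the smoothness of the value in place of the smoothness of the criterion.

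## 3 Problem Formulation

**Model and admissible policies.** Rewards lie in a known compact set $\mathcal X\subseteq[0,1]$. There is a finite state set $\mathcal S$, and the arms $\mathbb K=\{1,\dots,K\}$ are partitioned into nonempty sets $\mathbb K_s$, $s\in\mathcal S$. Let $s(i)$ be the state of arm $i$.

In round $t$ the policy pulls $\pi_t\in\mathbb K_{S_t}$ and observes the reward and next state $(X_t,S_{t+1})$. Successive pulls of arm $i$ reveal the entries of an i.i.d. table with law $\nu_i$, and the tables are independent. The marginals of $\nu_i$ are $F_i$ and $P_i$. An *instance* is a tuple $\nu=(\nu_i)$ with $P_i(s)>0$ for all $i,s$. The bandit problem is the case $|\mathcal S|=1$.

Policies may randomize and may depend on $T$, $U$ and the history. A *Markov* policy uses only the time and the current state.

**Oracle and regret.** With $\hat F_T=\frac1T\sum_{t\le T}\delta_{X_t}$, let
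$$\mathrm{OPT}_T(\nu)=\sup_\pi\mathbf E^\pi_\nu U(\hat F_T),\qquad R_\pi(T,\nu)=\mathrm{OPT}_T(\nu)-\mathbf E^\pi_\nu U(\hat F_T).$$

**Assumptions.** The criterion $U$ is defined on signed measures of mass one on $\mathcal X$. It is continuous in the supremum norm $\|\cdot\|_\infty$ of distribution functions, and bounded on probability distributions. We assume it is Borel for the weak topology and allow universally measurable policies. Ties are broken by a fixed rule. Constants $c,C$ and $O(\cdot)$ terms may depend on $U$ and $\nu$, but not on $T$.

**Definition 1 (Tame criterion).** $U$ is *tame* if $U(F)=h(\int\varphi\,dF)$, where:

- $\varphi:\mathcal X\to\mathbb R^d$ is Lipschitz, and $M=\operatorname{conv}\varphi(\mathcal X)$ has nonempty interior;
- $h:\mathbb R^d\to\mathbb R$ is continuous, locally Lipschitz on $\operatorname{int}M$, and definable in an o-minimal expansion of the real field.

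The interior condition only removes redundant coordinates. Definability holds for every function built by finitely many algebraic operations, $\exp$, $\log$, case distinctions, and suprema or infima over sets described in the same way (Wilkie, 1996).

The *parameter* of an instance is $\omega(\nu)=(\int\varphi\,dF_i,P_i)_{i\le K}$. Write $\Sigma(B)$ for the probability simplex on a finite set $B$. "Almost every" refers to Lebesgue measure on
$$\Omega=\big(\operatorname{int}M\times\operatorname{relint}\Sigma(\mathcal S)\big)^K .$$

## 4 Main Results

**Theorem (Informal).** *For every tame criterion and almost every instance, the optimal regret is $(\mathcal C+o(1))\log T/T$.*

The precise statement is Theorem 4.

### 4.1 Insights From the Value Function

Let $\mathcal L$ be the affine space of pairs $(F,b)$, where $F$ is a signed measure of mass one and $b\in\mathbb R^{\mathcal S}$ sums to zero. Differences of such pairs form a linear space $\mathcal L_0$ with norm $\|(H,b)\|=\|H\|_\infty+\|b\|_1$. Tuples carry the maximum norm. Define
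$$Y_t=(\delta_{X_t},\,e_{S_{t+1}}-e_{S_t}),\qquad \theta_i=(F_i,b_i),\qquad b_i=P_i-e_{s(i)} .$$
Then $Y_t$ has conditional mean $\theta_{\pi_t}$, and the second components of the $Y_t$ telescope.

For $B\subseteq\mathbb K$ and $\vartheta=(F_i',b_i')_i\in\mathcal L^K$, let
$$V_B(\vartheta)=\max\Big\{U\Big(\sum_i p_iF_i'\Big):\ p\in\Sigma(B),\ \sum_i p_ib_i'=0\Big\},$$
with $\max\emptyset=-\infty$. Let $p_B(\vartheta)$ be the lexicographically first maximizer. Both depend only on $(\vartheta_i)_{i\in B}$.

Put $V=V_{\mathbb K}$, and write $V_B(\nu)$ for $V_B(\theta)$. An *optimal support* is an inclusion-minimal set $A$ with $V_A=V$. Minimality makes $p_A$ positive on $A$. At an instance, positivity of the transitions makes $A$ meet every $\mathbb K_s$.

**Definition 2 (Regular instance).** $\nu$ is *regular* if there are $r,L>0$ such that the following hold on the ball $\mathbb B=\{\|\vartheta-\theta\|\le r\}$.

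- **(R1)** There are functionals $D_i(H,b)=\int g_i\,dH+\langle v_i,b\rangle$, with $g_i$ of bounded variation, such that
$$\Big|V(\vartheta)-V(\theta)-\sum_iD_i(\vartheta_i-\theta_i)\Big|\le L\|\vartheta-\theta\|^2 .$$
- **(R2)** All $\vartheta\in\mathbb B$ have the same optimal supports, and $p_A$ is $L$-Lipschitz for each such support $A$.
- **(R3)** For each such $A$, $U$ is $L$-Lipschitz within distance $r$ of $F^*=\sum_ip_A(\theta)_iF_i$.

**Theorem 1 (Regularity is generic).** *If $U$ is tame, there is an open set $\Omega_0\subseteq\Omega$ of full measure such that every instance with parameter in $\Omega_0$ is regular.*

**Proof sketch** (details in Appendix B). The functions $V_B$ and $p_B$ are definable, so they are $C^2$ outside a closed null set.

We call an instance *generic* if its parameter lies in the set $\Omega_0$ constructed in Appendix B.

### 4.2 Regret Decomposition

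Fix a regular instance and an optimal support $A$, and let $G=\sum_iD_i$. The *price* of arm $j$ is the rate at which the value falls when every arm is contaminated by $j$:
$$\Delta_j=-\frac{d}{du}V\big(((1-u)\theta_i+u\theta_j)_i\big)\Big|_{u=0}=-\sum_iD_i(\theta_j-\theta_i).$$

Call $(q,z)\in\Sigma(\mathbb K)\times\mathcal L_0$ an *outcome* if $\sum_iq_i\theta_i+z=(F,0)$ for a probability distribution $F$. Define
$$J(q,z)=V(\theta)+G(z)+C_0\|z\|^2-U(F).$$

**Lemma 1 (Pathwise loss).** *For $C_0$ large enough, the following hold for all outcomes.*

- **(a)** *$J\ge0$.*
- **(b)** *$\Delta_j=0$ for $j\in A$. If $G=0$, all prices vanish.*
- **(c)** *If $G\ne0$, then $\Delta_j>0$ for $j\notin A$, and $J\ge c\sum_{j\notin A}q_j$. Moreover, for every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with $J\ge(1-\epsilon)\min\{\sum_jq_j\Delta_j,\,c_\epsilon\}$.*
- **(d)** *If $V_B(\theta)<V(\theta)$, then $J\ge c$ whenever $\sum_{j\notin B}q_j\le c$.*

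**Proof sketch** (details in Appendix C). We perturb the arms so that $F$ becomes one of their mixtures. Then $U(F)$ is at most the perturbed value, which (R1) controls.

Every trajectory gives an outcome. Take $q$ to be the pull frequencies, and
$$z=\frac1T\sum_{t\le T}(Y_t-\theta_{\pi_t})-\frac1T\big(0,\,e_{S_{T+1}}-e_{S_1}\big).$$
The sum is a martingale, so $\mathbf E\,G(z)=O(1/T)$. By (4) in Appendix A, $\mathbf E\|z\|^2=O(1/T)$. Hence, uniformly over policies,
$$\mathbf E\,U(\hat F_T)=V(\theta)-\mathbf EJ+O(1/T).\tag{1}$$

### 4.3 Tracking the Oracle

The procedure $\mathrm{Track}(A,\theta^0)$ starts after a stopping time $\tau$, with $T'=T-\tau$ rounds left. Let $N_i(t)$ count the pulls of $i$ in $(\tau,t]$, and let $\hat\theta_i(t)$ be the average of $Y$ over those pulls. For $i\in A$ put
$$\vartheta_i(t)=\frac1T\Big(T'\hat\theta_i(t)+\sum_{u\le\tau}Y_u\Big).$$
Let $m_0=T'$, $m_{k+1}=\lfloor m_k/2\rfloor$ and $t_k=T-m_k$. Block $k$ consists of the rounds in $(t_k,t_{k+1}]$. Its target frequencies are
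$$q^0=p_A(\theta^0),\qquad q^k=\frac{T'p_A(\vartheta(t_k))-N(t_k)}{m_k}\quad(k\ge1).$$
During block $k$, in state $s$, pull $i\in A\cap\mathbb K_s$ with probability proportional to $q_i^k$. If $q^k$ is undefined or not positive on $A$, pull uniformly from $A\cap\mathbb K_s$. If this set is empty, use $\mathbb K_s$.

**Proposition 1 (Tracking).** *For every regular instance there is $r_0>0$ with the following property. Suppose that $A$ and $\theta^0$ are determined at time $\tau$. Suppose also that, with probability $1-O(1/T)$, we have $\tau\le\sqrt T$, the set $A$ is an optimal support, and $\max_{i\in A}\|\theta_i^0-\theta_i\|\le r_0$. Then*
$$\mathbf E\,U(\hat F_T)\ge V(\theta)-\frac1T\,\mathbf E\sum_{t\le\tau}\Delta_{\pi_t}-O(1/T).$$

**Proof sketch** (details in Appendix D). The final counts are within $O(1)$, in mean square, of those that are optimal for the realized samples. So the score is $V(\vartheta(T))$ up to $O(1/T)$. In the expansion of $V$, the first-order noise has mean zero.

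**Theorem 2 (Value of the oracle).** *At a regular instance, $\mathrm{OPT}_T=V(\theta)+O(1/T)$. Some stationary policy is within $O(1/\sqrt T)$ of the oracle. It is within $O(1/T)$ if $U$ has an expansion $U(F)=U(F^*)+\int g\,d(F-F^*)+O(\|F-F^*\|_\infty^2)$ with $g$ bounded.*

The instances of Section 2 are regular, and on them every Markov policy loses $\Omega(1/\sqrt T)$. This settles, at regular instances, the question of CMZ about the rate at which Markov policies approximate the oracle.

### 4.4 Learning Algorithm

For laws on $\mathcal X\times\mathcal S$, let $\varrho(\kappa,\lambda)=\sup_{x,s}|(\kappa-\lambda)([0,x]\times\{s\})|$. Put
$$\ell=\lceil\sqrt{\log T}\rceil,\qquad\varepsilon=\ell^{-1/4},\qquad\bar n=\lceil\log^2T\rceil .$$
To *collect* $n_i$ samples of each arm $i$, pull an unfinished arm whenever the current state has one. Otherwise pull a filler arm, from a designated set if possible, and do not count its sample.

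The policy $U$-ETT (estimate, test, track) has three steps.

**1. Estimate.** Collect $\ell$ samples of every arm, with empirical laws $\tilde\nu_i$ and averages $\tilde\theta_i$. Let $\tilde A$ be an optimal support of $\tilde\theta$. Set
$$\tilde\Delta_j=\frac{V(\tilde\theta)-V\big(((1-\sqrt\varepsilon)\tilde\theta_i+\sqrt\varepsilon\,\tilde\theta_j)_i\big)}{\sqrt\varepsilon},\qquad \Gamma_i=\{\kappa:\varrho(\kappa,\tilde\nu_i)\le2\varepsilon\}.$$

**2. Test.** Choose integers $n_i\in[\ell,\bar n]$, with $n_i=\bar n$ on $\tilde A$, to minimize $\sum_{j\notin\tilde A}n_j\tilde\Delta_j$ subject to
$$\sum_in_i\inf_{\kappa\in\Gamma_i}\mathrm{KL}(\kappa,\lambda_i)\ge\log T\quad\text{for all instances $\lambda$ with }V(\lambda)>V_{\tilde A}(\lambda).\tag{2}$$
Collect $n_i$ fresh samples of each arm, with fillers from $\tilde A$. If each new empirical law lies in its $\Gamma_i$, set $B=\tilde A$. If not, or if the program is undefined or infeasible, set $B=\mathbb K$.

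**3. Track.** Collect $\bar n$ fresh samples of each arm in $B$, with fillers from $B$, and let $\theta^0$ be their averages. Choose a minimal $A\subseteq B$ with $V_A(\theta^0)=V_B(\theta^0)$. Run $\mathrm{Track}(A,\theta^0)$.

**Theorem 3 ($U$-ETT regret).** *At every regular instance, $U$-ETT has regret $O(\log T/T)$. If all prices vanish, its regret is $O(1/T)$.*

The proof is in Appendix E. It does not require tameness.

### 4.5 The Optimal Regret

Let $\nu$ be regular, with optimal support $A$. Let $\Lambda(\nu)$ be the set of instances $\lambda$ that agree with $\nu$ on $A$, have $\mathrm{KL}(\nu_j,\lambda_j)<\infty$ for all $j$, and satisfy $V(\lambda)>V(\nu)$. Define
$$\mathcal C(\nu)=\inf\Big\{\sum_{j\notin A}\eta_j\Delta_j:\ \eta\ge0,\ \ \sum_{j\notin A}\eta_j\mathrm{KL}(\nu_j,\lambda_j)\ge1\ \text{ for all }\lambda\in\Lambda(\nu)\Big\}.\tag{3}$$
The program is feasible by (R2) and Pinsker's inequality. By Lemma 1, either $A$ is unique or all prices vanish, so $\mathcal C(\nu)$ is well defined.

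A policy is *consistent* if its regret is $O(T^{a-1})$ for every $a>0$ at every regular instance.

**Theorem 4 (Optimal regret).** *Let $U$ be tame and $\nu$ generic. Then*
$$\lim_{T\to\infty}\frac{T\,R_{U\text{-ETT}}(T,\nu)}{\log T}=\mathcal C(\nu),$$
*and every consistent policy $\pi$ satisfies*
$$\liminf_{T\to\infty}\frac{T\,R_\pi(T,\nu)}{\log T}\ge\mathcal C(\nu).$$

**Proof sketch** (details in Appendix F). By (1) and Theorem 2, any policy pays about $\Delta_j/T$ for each pull of an arm $j\notin A$. A change of measure forces its pull counts to satisfy the constraints of (3). Conversely, at generic instances the program (2) is asymptotically no more expensive than (3).

**Discussion.** The bound of CMZ contains a term of order $K^2\log(KT)/T$, which comes from comparing $\hat F_T$ with a mixture of the true arms. We make no such comparison, and the leading term of the regret is purely the cost of exploration.

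## 5 Illustrative Examples

**Composite criteria.** Mean, semivariance, entropic risk, variance, mean-variance, and the regularized Sharpe and Sortino ratios of CMZ are tame, after clipping their arguments outside $M$. So are their sums, products, maxima and minima, which need be neither smooth nor quasiconvex.

**Finitely many reward values.** If $\mathcal X$ is finite, take $\varphi$ to consist of the indicators of all but one point. The distortion riskmetric $\int_0^1w(1-F(x))\,dx$ is then tame whenever $w$ is continuous, definable, and locally Lipschitz on $(0,1)$. This covers CVaR, the Gini and mean-median deviations, and the Tversky–Kahneman and Prelec weights of prospect theory.

**Quasiconvex criteria.** In a bandit with quasiconvex $U$, some single arm $i^*$ is optimal, and (3) separates:
$$\mathcal C(\nu)=\sum_{j\ne i^*}\frac{\partial U(F_{i^*})\cdot(F_{i^*}-F_j)}{\inf\{\mathrm{KL}(F_j,F):U(F)>U(F_{i^*})\}} .$$
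For the mean this is the classical constant. For mean minus $\gamma$ times variance, the numerator is $U(F_{i^*})-U(F_j)+\gamma(\mu_{i^*}-\mu_j)^2$.

**The clinical trial.** With the two drugs of Section 2, the regret is $O(1/T)$. A further drug $j$ that is strictly suboptimal has price $(\mu_1-\beta x_1)-(\mu_j-\beta x_j)$.

**Non-composite criteria.** Consider a bandit with $\mathcal X=[0,1]$ and a distortion $w\in C^3(\mathbb R)$. Suppose the optimal mixture is unique, satisfies strict complementarity, and has a negative definite Hessian on its face of the simplex. The implicit function theorem then gives regularity, so Theorems 2 and 3 apply.

## 6 Limitations

**Criteria that are not tame.** Lipschitz functions are differentiable almost everywhere, so one might expect Theorem 4 to hold without definability. It does not.

**Theorem 5 (Lipschitz continuity is not enough).** *There is a criterion $U(F)=h(\int\varphi\,dF)$, with $h:\mathbb R^2\to\mathbb R$ Lipschitz, and a family of two-armed bandits whose parameters form a set of positive measure, such that:*

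1. *In each instance, $U((1-p)F_1+pF_2)\le U(F_1)-p$ for all $p\in[0,1]$.*
2. *For every policy $\pi$ and almost every instance in the family,*
$$\limsup_{T\to\infty}\ T^{5/6}(\log\log T)^3R_\pi(T,\nu)=\infty .$$

These instances satisfy every hypothesis of the fast-rate theorem of CMZ except smoothness.

**Proof sketch** (details in Appendix G). The criterion has narrow ridges at many scales. Near the horizon, noise may place the learner where it can reach a ridge by about $\sqrt T$ pulls of arm 2. With probability about $T^{-1/6}$ the decision is close, and both learning the answer and guessing it cost about $T^{-2/3}$.

**Scope.** The horizon is known, the lower-order terms are not uniform over instances, and we make no claim of computational efficiency. Discontinuous criteria such as value-at-risk, and order-dependent ones such as maximum drawdown, are not covered.

## 7 Open Problems and Future Directions

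We do not know the optimal regret on the exceptional set $\Omega\setminus\Omega_0$. It is also open whether concavity can replace tameness in Theorem 4, and whether the exponent in Theorem 5 is sharp under a linear gap. When transitions may vanish, exploration requires navigation, and we expect the program (3) to change.

## Appendix A: Technical Preliminaries

Given a stopping time, let $\xi_i(n)$ be the sum of $Y-\theta_i$ over the next $n$ entries of table $i$. The Dvoretzky–Kiefer–Wolfowitz (DKW) and Hoeffding inequalities give $\mathbb P(\|\xi_i(n)\|>x)\le Ce^{-cx^2/n}$. Apply a union bound, and apply Doob's inequality to the submartingale $\|\xi_i(n)\|$. Conditionally on the past,
$$\mathbb P\Big(\max_{n\le m}\|\xi_i(n)\|>m^{3/4}\Big)\le Cme^{-c\sqrt m},\qquad\mathbf E\max_{n\le m}\|\xi_i(n)\|^2\le Cm.\tag{4}$$

A stationary policy $\sigma$ pulls arm $i$ with probability $\sigma_i$ in state $s(i)$. For $x\in\mathbb R^K$, write $x(s)=\sum_{i\in\mathbb K_s}x_i$.

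**Lemma 2.** *Uniformly in $\sigma$, every $x$ with $\sum_ix_i=0$ satisfies*
$$\|x\|_1\le C\Big(\Big\|\sum_ix_ib_i\Big\|_1+\sum_i|x_i-\sigma_ix(s(i))|\Big).$$

**Proof.** Let $y=(x(s))_s$, and let $E$ be the last sum in the display. The transition matrix $P_\sigma$ has entries at least $c=\min_{i,s}P_i(s)$. Since $y$ sums to zero, $\|yP_\sigma\|_1\le(1-c)\|y\|_1$. Also $yP_\sigma-y=\sum_i\sigma_ix(s(i))b_i$. Hence $c\|y\|_1\le\|\sum_ix_ib_i\|_1+2E$. Finally, $\|x\|_1\le\|y\|_1+E$. ∎

## Appendix B: Proofs of Section 4.1

We use the following facts about o-minimal structures (van den Dries, 1998; Coste, 2000).

- Sets given by first-order formulas in definable objects are definable.
- A definable map on an open set is $C^2$ outside a closed definable null set.
- A definable set is null if and only if it has empty interior. The boundary of a definable set is null.

**Proof of Theorem 1.** The functions $V_B$ and $p_B$ depend on $\vartheta$ only through the continuous affine image $\omega=(\int\varphi\,dF'_i,\,b'_i+e_{s(i)})_i$. They are definable in $\omega$ on $\mathbb A=(\mathbb R^d\times\operatorname{relint}\Sigma(\mathcal S))^K$.

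On $\mathbb A$, the feasible vectors $p$ are exactly the long-run arm frequencies of stationary policies that use only $B$. These frequencies are continuous in the policy and in $\omega$. So $V_B$ is continuous if $B$ meets every $\mathbb K_s$, and is identically $-\infty$ otherwise.

Choose a closed definable null set $Z$ outside which all finite $V_B$ and their $p_B$ are $C^2$. Enlarge it to contain the boundaries of all the sets $\{V_B=V\}$. Every instance with parameter in $\Omega\setminus Z$ satisfies (R1) and (R2). It also satisfies (R3), because $\int\varphi\,dF^*\in\operatorname{int}M$.

For later use we remove a further null set. For each nonempty $A\subsetneq\mathbb K$, let $E_A=\{\omega\in\mathbb A:V>V_A\}$. Let $Z_A$ be the set of $\omega_A=(\omega_i)_{i\in A}$ over which either

1. the fiber of $Z$ has nonempty interior, or
2. the fiber of $\overline{E_A}$ differs from the closure of the fiber of $E_A$.

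The set $Z_A$ is definable. Points of the first kind form a null set by Fubini's theorem. A point of the second kind lies, for some rational open ball $Q$, on the boundary of the projection of $E_A\cap\{\omega_{A^c}\in Q\}$. There are countably many such boundaries, and each is null. So $Z_A$ is null, and hence so is its closure. We take
$$\Omega_0=\{\omega\in\Omega\setminus Z:\ \omega_A\notin\overline{Z_A}\text{ for all }A\}.\qquad∎$$

**Lemma 3 (Perturbing alternatives).** *Let $\nu$ be generic, with optimal support $A\ne\mathbb K$. Let $\lambda$ be a tuple of laws with $\lambda_A=\nu_A$, all $\mathrm{KL}(\nu_j,\lambda_j)$ finite, and $\omega(\lambda)\in\overline{E_A}$. For every $u\in(0,1)$ there is a regular $\lambda'\in\Lambda(\nu)$ with*
$$\mathrm{KL}(\nu_j,\lambda_j')\le\mathrm{KL}(\nu_j,\lambda_j)-\log(1-u)\quad\text{for all }j.$$

**Proof.** Since $\nu_j\ll\lambda_j$, the transitions of $\lambda_j$ are positive. If the mean of $\varphi$ under $\lambda_j$ were on the boundary of $M$, then $\varphi$ would lie in a supporting hyperplane $\lambda_j$-almost surely. The same would then hold under $\nu_j$, contradicting $\omega(\nu)\in\Omega$. Thus $\omega:=\omega(\lambda)\in\Omega$.

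The fiber of $E_A$ over $\omega_A$ is open, and $\omega_A\notin Z_A$. So there are points $\omega'\in(E_A\cap\Omega)\setminus Z$ with $\omega'_A=\omega_A$ arbitrarily close to $\omega$. For $\omega'$ close enough, each $\omega_j+(\omega_j'-\omega_j)/u$ is the parameter of some law $\kappa_j$.

Put $\lambda_j'=(1-u)\lambda_j+u\kappa_j$ for $j\notin A$, and $\lambda'_A=\nu_A$. This instance has parameter $\omega'$. It is therefore regular, and $V(\lambda')>V_A(\lambda')=V(\nu)$. The divergence bound follows from $\lambda'_j\ge(1-u)\lambda_j$. ∎

## Appendix C: Proofs of Section 4.2

**Proof of Lemma 1.** Both $U(F)$ and $z$ are bounded over outcomes. For any fixed $r_1>0$, we can thus choose $C_0$ so that $J\ge1$ whenever $\|z\|\ge r_1$. It suffices to treat $\|z\|<r_1$, with $r_1\le r/2$ small and $C_0\ge2L$. Write $\theta+z$ for $(\theta_i+z)_i$, and put $w=\sum_{j\notin A}q_j$.

(a) The weights $q$ are feasible for $\theta+z$ and produce $F$. So
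$$U(F)\le V(\theta+z)\le V(\theta)+G(z)+L\|z\|^2 .$$

(b) Let $j\in A$ and $p=p_A(\theta)$. For small $|u|$, the vector $(p-ue_j)/(1-u)$ lies in the simplex. Applied to the arms $(1-u)\theta_i+u\theta_j$, it reproduces $\sum_ip_i\theta_i$. The contaminated value therefore has a local minimum at $u=0$, so $\Delta_j=0$. The second claim follows from $\Delta_j-\Delta_k=G(\theta_k-\theta_j)$.

(c) By scaling, choose $f\in\mathcal L_0$ with $\|f\|\le r/2$ and $G(f)\ge4L\|f\|^2>0$. Let
$$\vartheta_i=\theta_i+z-wf+\mathbf 1\{i\notin A\}f .$$
Then $\vartheta\in\mathbb B$ and $\sum_iq_i\vartheta_i=(F,0)$. On $\mathbb B$ we have $V=V_A$, which ignores the arms outside $A$. Hence
$$U(F)\le V(\vartheta)=V(\theta+z-wf)\le V(\theta)+G(z)+2L\|z\|^2-wG(f)/2 .$$
This proves $J\ge cw$.

Next let $j\notin A$, and let $p$ be optimal for the arms contaminated by $j$ at level $u>0$. Then $((1-u)p+ue_j,\,0)$ is an outcome with $w\ge u$. The contaminated value is thus at most $V(\theta)-cu$, so $\Delta_j\ge c$.

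For the last claim, take $\vartheta_i=\theta_i+z+\sum_{j\notin A}q_j(\theta_j-\theta_i)$. The weights $q_i/(1-w)$ on $A$ produce $(F,0)$. For small $w$, (R1) gives $J\ge\sum_jq_j\Delta_j-Cw^2$. This is at least $(1-\epsilon)\sum_jq_j\Delta_j$ when $w$ is below some $w_\epsilon>0$. For larger $w$, use $J\ge cw_\epsilon$.

(d) Consider outcomes along which $z\to0$ and $\sum_{j\notin B}q_j\to0$. Every limit point of $q$ is feasible for $V_B(\theta)$. By continuity of $U$, $\limsup U(F)\le V_B(\theta)<V(\theta)$. This proves the claim for small $r_1$ and $c$. ∎

## Appendix D: Proofs of Section 4.3

**Proof of Proposition 1.** Let $\mathcal H$ be the event in the hypothesis, and write $p=p_A(\theta)$ on it. Let $\xi_i$ denote the sums started at $\tau$, and put $\Xi=\max_{i}\max_{n\le T}\|\xi_i(n)\|$. For $i\notin A$, define $\vartheta_i(t)$ by setting $\hat\theta_i=\theta_i$.

Each block uses a stationary policy $\sigma$. Let $n$ be its vector of pull counts. Call block $k$ *good* if, for every $i$, both of the following are at most $m_k^{3/4}$:

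- $|n_i-\sigma_in(s(i))|$;
- the norm of the sum of $Y-\theta_i$ over the block's pulls of $i$.

By (4) and Azuma's inequality, block $k$ is bad with conditional probability at most $Cm_ke^{-c\sqrt{m_k}}$.

Let $\mathcal E$ be the event that $\mathcal H$ holds, block $0$ is good, and $\Xi\le T^{3/4}$. Then $\mathbb P(\mathcal E^c)=O(1/T)$. We work on $\mathcal E$, with $T$ large.

*Step 1: the first block.* We have $q^0=p+O(r_0)$ and $\|\sum_iq^0_ib_i\|_1\le r_0$. In any good block, telescoping gives $\sum_in_ib_i=O(m_k^{3/4})$. Lemma 2, applied to $n-(m_0-m_1)q^0$, yields
$$N(t_1)=(m_0-m_1)\big(p+O(r_0+T^{-1/4})\big).$$
For small $r_0$, it follows that $N_i(t)\ge cT$ for all $i\in A$ and $t\ge t_1$. Consequently $\hat\theta(t)$ and $\vartheta(t)$ are within $O(T^{-1/4})$ of $\theta$ for $t\ge t_1$. By (R2), $q^1=p+O(r_0+T^{-1/4})$.

*Step 2: later blocks.* Suppose that $k\ge1$, $m_k\ge2$, $q^k$ is positive on $A$, and block $k$ is good. Let $\hat b_i$ be the second component of $\hat\theta_i(t_k)$. Feasibility of $p_A(\vartheta(t_k))$ gives
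$$m_k\sum_iq_i^k\hat b_i=e_{S_1}-e_{S_{t_k+1}} .$$
Since $q^k$ is a probability vector, $\sum_iq^k_ib_i=O(m_k^{-1/4})$. By Lemma 2, the block's counts satisfy
$$n=(m_k-m_{k+1})q^k+O(m_k^{3/4}).$$
Across the block, each $\hat\theta_i$ changes by $O((m_k^{3/4}+m_kT^{-1/4})/T)$. So $T'p_A(\vartheta)$ changes by $O(m_k^{3/4})$. Substituting into the definition of $q^{k+1}$,
$$q^{k+1}=q^k+O(m_k^{-1/4}).$$

Over the blocks with $m_k\ge m_*$, these errors sum to $O(m_*^{-1/4})$. Fix $r_0$ small and $m_*$ large, so that together with the error in $q^1$ they total less than $\frac12\min_{i\in A}p_i$. Let $k^*$ be the first $k\ge1$ such that block $k$ is bad or $m_k<m_*$, and put $\bar m=m_{k^*}$. By induction, $q^k$ is positive on $A$ for all $k\le k^*$. Moreover,
$$\mathbf E\,\bar m^2\le m_*^2+\sum_{m\ge1}Cm^3e^{-c\sqrt m}=O(1).$$
At time $t_{k^*}$, the vector $T'p_A(\vartheta)-N$ equals $\bar mq^{k^*}$. In the remaining $\bar m$ rounds, both of its terms change by $O(\bar m)$. Hence
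$$\|N(T)/T'-p_A(\vartheta(T))\|_1\le C\bar m/T.\tag{5}$$

*Step 3: the score.* The first component of $\sum_i(N_i(T)/T')\vartheta_i(T)$ is exactly $\hat F_T$. By (5), (R2) and (R3),
$$U(\hat F_T)\ge V(\vartheta(T))-C\bar m/T .$$
If $\bar m/T$ is too large for (R3) to apply, this inequality holds by boundedness.

We have $\|\vartheta(T)-\theta\|\le C(\Xi+\tau)/T$. With (5), this gives $N_i(T)/T'=p_i+O((\Xi+\tau+\bar m)/T)$. So, for $i\in A$,
$$T'(\hat\theta_i(T)-\theta_i)=\frac{\xi_i(N_i(T))}{p_i}+O\Big(\frac{\Xi(\Xi+\tau+\bar m)}T\Big).$$
Define
$$W=\mathbf 1_{\mathcal H}\sum_{i\in A}\frac{D_i(\xi_i(N_i(T)))}{p_i}+\sum_{u\le\tau}\sum_iD_i(Y_u-\theta_i).$$
By (R1), on $\mathcal E$,
$$U(\hat F_T)\ge V(\theta)+\frac WT-C\,\frac{\Xi^2+\tau^2+\bar m^2}{T^2}-C\,\frac{\bar m}T .$$
Optional stopping gives $\mathbf EW=-\mathbf E\sum_{u\le\tau}\Delta_{\pi_u}$. Also $\mathbf E\,\Xi^2=O(T)$, and $\tau^2\le T$ on $\mathcal E$. Since $U(\hat F_T)$ and $W/T$ are bounded, the event $\mathcal E^c$ contributes $O(1/T)$. Taking expectations completes the proof. ∎

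**Proof of Theorem 2.** The upper bound on $\mathrm{OPT}_T$ follows from (1) and Lemma 1(a). The lower bound is Proposition 1 with $\tau=0$ and $\theta^0=\theta$.

Now use the stationary policy $\sigma_i=p_i/p(s(i))$, and let $N$ be its pull counts. Lemma 2, applied to $N-Tp$, gives $\mathbf E\|N-Tp\|_1^2=O(T)$. Applied to $\mathbf EN-Tp$, it gives $\mathbf EN=Tp+O(1)$. Therefore
$$\mathbf E\|\hat F_T-F^*\|_\infty^2=O(1/T),\qquad\mathbf E\int g\,d(\hat F_T-F^*)=O(1/T).$$
The two remaining claims follow from (R3) and from the assumed expansion. ∎

## Appendix E: Proofs of Section 4.4

Let $\hat\nu_n$ be the empirical law of $n$ samples from $\nu_i$. DKW gives $\mathbb P(\varrho(\hat\nu_n,\nu_i)>x)\le2|\mathcal S|e^{-2nx^2}$. For a closed $\varrho$-ball $\Gamma$, we also have the bound of Csiszár (1984):
$$\mathbb P(\hat\nu_n\in\Gamma)\le\exp\Big(-n\inf_{\kappa\in\Gamma}\mathrm{KL}(\kappa,\nu_i)\Big).\tag{6}$$
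Indeed, let $Q$ be the law of the sample conditioned on this event. Its one-coordinate marginal $Q_1=\mathbf E_Q\hat\nu_n$ lies in $\Gamma$, and $-\log\mathbb P(\hat\nu_n\in\Gamma)=\mathrm{KL}(Q,\nu_i^{\otimes n})\ge n\,\mathrm{KL}(Q_1,\nu_i)$.

Note also that changing $\nu_i$ by $x$ in the metric $\varrho$ changes $\theta_i$ by at most $2|\mathcal S|x$.

**Proof of Theorem 3.** Let $\tau\le T$ be the last round before $\mathrm{Track}$ starts. Because transitions are positive, the wait for each collected sample is dominated by a geometric variable. So step 1 takes $O(\ell)$ rounds in expectation, and each later collection takes $O(\bar n)$ rounds in conditional expectation. Also $\mathbb P(\tau>\sqrt T)=O(1/T)$.

*Correctness.* Condition on step 1. If $V_{\tilde A}(\nu)<V(\nu)$, then (2) applies with $\lambda=\nu$. By (6) and the independence of the tables, the test passes with probability at most $1/T$. Hence $V_B(\nu)=V(\nu)$ with probability at least $1-1/T$.

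By DKW, with probability $1-O(1/T)$ the estimate $\theta^0$ is within $\min(r,r_0)$ of $\theta$ on $B$. Complete $\theta^0$ by $\theta$ outside $B$. Then (R2) shows that the chosen set $A$ is an optimal support. Proposition 1 and Theorem 2 give
$$T\,R(T,\nu)\le\mathbf E\sum_{t\le\tau}\Delta_{\pi_t}+O(1).$$
This settles the case of vanishing prices. Otherwise the optimal support $A$ is unique, and $\Delta_j>0$ for $j\notin A$.

*Cost.* Call step 1 or 2 *accurate* if all its empirical laws are within $\varepsilon$ of the true laws. Each is inaccurate with probability $O(e^{-2\sqrt\ell})=o(1/\bar n)$.

Suppose step 1 is accurate and $T$ is large. Then $\tilde A=A$ by (R2), and $\tilde\Delta_j=\Delta_j+O(\sqrt\varepsilon)$ by (R1). Any $\lambda$ in (2) has its vector of means outside $\mathbb B$. By Pinsker's inequality, one of the infima in (2) is then at least a constant $c>0$. So $n_j=\lceil c^{-1}\log T\rceil$, for $j\notin A$, is feasible.

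Fillers from $A$ have price zero, so step 2 costs exactly $\sum_{j\notin A}n_j\Delta_j$. If step 2 is also accurate, the test passes and step 3 costs nothing. Inaccurate steps add $o(1)$ to the expected cost. Therefore, for any deterministic $n'$ that is feasible whenever step 1 is accurate,
$$T\,R(T,\nu)\le(1+o(1))\sum_{j\notin A}n_j'\Delta_j+O(\sqrt{\log T}).\tag{7}$$
Taking $n_j'=\lceil c^{-1}\log T\rceil$ proves the theorem. ∎

## Appendix F: Proofs of Section 4.5

**Proof of Theorem 4.** If all prices vanish, then $\mathcal C(\nu)=0$ and Theorem 3 suffices. So assume that $A\ne\mathbb K$ and $\Delta_j>0$ for $j\notin A$.

*Upper bound.* Take $\eta$ feasible for (3) and $\epsilon>0$, and put $\eta'_j=(1+\epsilon)\eta_j+\epsilon$. Let $n'_j=\lceil\eta'_j\log T\rceil$ for $j\notin A$, and $n'_i=\bar n$ for $i\in A$. We claim that, for large $T$, $n'$ satisfies (2) whenever step 1 is accurate.

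Suppose not. Then along a sequence of horizons there are instances $\lambda^T$ and laws $\kappa_i^T$ with
$$\omega(\lambda^T)\in E_A,\qquad\varrho(\kappa^T_i,\nu_i)\le3\varepsilon,\qquad\sum_in_i'\,\mathrm{KL}(\kappa_i^T,\lambda_i^T)<\log T .$$
By compactness, pass to a weak limit $\lambda$ of $\lambda^T$. The divergence is jointly weakly lower semicontinuous, and $\bar n/\log T\to\infty$. So $\lambda_A=\nu_A$ and $\sum_{j\notin A}\eta'_j\mathrm{KL}(\nu_j,\lambda_j)\le1$. Also $\omega(\lambda)\in\overline{E_A}$.

Lemma 3, with $u$ small, now gives $\lambda'\in\Lambda(\nu)$ with $\sum_{j\notin A}\eta_j'\mathrm{KL}(\nu_j,\lambda'_j)<1+\epsilon$. This contradicts the feasibility of $\eta$ and proves the claim. Apply (7), let $\epsilon\to0$, and take the infimum over $\eta$. We obtain $\limsup TR/\log T\le\mathcal C(\nu)$.

*Lower bound.* Let $\pi$ be consistent. By (1) and Theorem 2, at every regular instance,
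$$R_\pi=\mathbf EJ+O(1/T).\tag{8}$$
Let $H$ be the event that arms outside $A$ are pulled at most $\sqrt T$ times. Stop when this number is exceeded, or at time $T$. Let $\bar N_j$ be the number of pulls of $j$ up to this stopping time.

Lemma 1(c), (8) and Markov's inequality give $\mathbb P_\nu(H)\to1$. Let $\lambda\in\Lambda(\nu)$ be regular. Since $V_A(\lambda)<V(\lambda)$, Lemma 1(a,d) and (8), applied at $\lambda$, give $\mathbb P_\lambda(H)=O(T^{a-1})$ for every $a>0$.

The event $H$ is determined at the stopping time. The chain rule and the data processing inequality, as in Kaufmann et al. (2016), yield
$$\sum_{j\notin A}\mathbf E_\nu\bar N_j\,\mathrm{KL}(\nu_j,\lambda_j)\ge\mathbb P_\nu(H)\log\frac1{\mathbb P_\lambda(H)}-\log2\ge(1-o(1))\log T .$$
Since $\sum_{j\notin A}\bar N_j\le\sqrt T+1$, Lemma 1(c) and (8) also give, for each $\epsilon\in(0,1)$ and large $T$,
$$T\,R_\pi(T,\nu)\ge(1-\epsilon)\sum_{j\notin A}\Delta_j\,\mathbf E_\nu\bar N_j-O(1).$$

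Take horizons along which $TR_\pi/\log T$ tends to its limit inferior, which we may assume finite. Along a subsequence, $\mathbf E_\nu\bar N_j/\log T$ converges to some $\eta_j$. The vector $\eta$ satisfies the constraint of (3) for every regular $\lambda\in\Lambda(\nu)$. By Lemma 3, it satisfies the constraint for all of $\Lambda(\nu)$. Letting $\epsilon\to0$ proves the lower bound.

Finally, $U$-ETT is consistent by Theorem 3, so the lower bound applies to it and its limit exists. ∎

## Appendix G: Proofs of Section 6

**Proof of Theorem 5.** Notation in this appendix is local, and constants are uniform over the family.

*Construction.* Take eight reward values, which $\varphi$ labels by the pairs $(x,y)\in\{-2,-1,1,2\}\times\{0,1\}$. Under each arm, $x$ and $y$ are independent.

- Under arm 1, $x\in\{-2,-1\}$ has mean $\mu_1\in(-\frac74,-\frac54)$.
- Under arm 2, $x\in\{1,2\}$ has mean $\mu_2\in(\frac54,\frac74)$.
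- Under arm $i$, $y$ has mean $\beta_i\in(\frac14,\frac34)$.

For $k\ge100$, let $T_k=2^{2^k}$, $\rho_k=\sqrt{T_k}/k^2$ and $a_k=\rho_k^{2/3}$. Define the Lipschitz function
$$h(x,y)=-x+\sup_{k\ge100}\ \sup_{u\in\sqrt{T_k}\,\mathbb Z}\ \frac1{T_k}\Big(\rho_k+a_k\sin\frac{T_ky}{a_k}-4|T_kx-u|\Big)_+ .$$
We call the term indexed by $(k,u)$ a ridge of level $k$.

Keep only those $\mu_1$ for which $T_k\mu_1$ is at distance at least $4\rho_k$ from $\sqrt{T_k}\,\mathbb Z$ for all $k$. This discards measure at most $8\sum_{k\ge100}k^{-2}<0.1$, so the family has positive measure.

A ridge of level $k$ has height at most $2\rho_k/T_k$, and $|x-\mu_1|\ge3.5\rho_k/T_k$ on its support. Hence
$$h(x,y)\le-x+\tfrac47|x-\mu_1| .\tag{9}$$
Since $\frac37(\mu_2-\mu_1)>1$, this proves part 1.

*Payoffs in hindsight.* Fix a large $k$. Write $T=T_k$, $\rho=\rho_k$, $a=a_k$, and $\zeta=\sqrt\rho\log T=o(a)$.

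Let $(\mathsf X_n,\mathsf Y_n)$ be the sum of the first $T-n$ labels of table 1 and the first $n$ labels of table 2. A policy that pulls arm 2 exactly $n$ times scores $\Phi_n/T$, where $\Phi_n=Th(\mathsf X_n/T,\mathsf Y_n/T)$. Note that $\mathsf X_{n+1}-\mathsf X_n\in[2,4]$ and $|\mathsf Y_{n+1}-\mathsf Y_n|\le1$.

Let $\mathcal T$ be the event that $|\mathsf X_0-T\mu_1|\le T^{0.6}$, and that every sum of at most $4\rho$ consecutive labels among the first $T$ of either table is within $\zeta$ of its mean. By Hoeffding's inequality, $\mathbb P(\mathcal T^c)=O(T^{-2})$. All payoffs are $O(T)$, so $\mathcal T^c$ contributes $o(1)$ to expectations. We work on $\mathcal T$.

Let $u$ be the smallest multiple of $\sqrt T$ with $u\ge\mathsf X_0$. Put $D=u-\mathsf X_0$, and let $n^*$ be the first $n$ with $\mathsf X_n\ge u$.

Ridges of level above $k$ contribute at most $2$ to $\Phi_n$. Ridges of level below $k$ contribute only if $\mathsf X_n-T\mu_1\ge T^{3/4}/k^2$. Together with (9), this shows that $\Phi_n\le-\mathsf X_0-\rho$ whenever $\mathsf X_n>\mathsf X_0+3\rho$. For all other $n$, we have $\Phi_n=\max(\Psi_n^-,\Psi_n^+)+O(1)$, where
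$$\Psi_n^-=-\mathsf X_n+\big(\rho+a\sin(\mathsf Y_n/a)-4(\mathsf X_n-u+\sqrt T)\big)_+,$$
$$\Psi_n^+=-\mathsf X_n+\rho+a\sin(\mathsf Y_n/a)-4|\mathsf X_n-u| .$$
The sequence $\Psi^-$ falls by at least $2$ at each step. The sequence $\Psi^+$ has bounded steps, increases while $\mathsf X_n$ stays below $u$, and decreases after $n^*$. Define
$$\mathrm{Stay}=\Psi_0^-,\qquad\mathrm{Go}=-u+\rho+a\sin(\mathsf Y_{n^*}/a),\qquad\Phi^*=\max(\mathrm{Stay},\mathrm{Go}).$$
Then, for all $n$,
$$\Phi_n\le\max\{\mathrm{Stay}-\min(2n,\rho),\ \mathrm{Go}\}+O(1).\tag{10}$$
If $D\le7\rho$, then $\mathrm{Stay}=-\mathsf X_0$ and $n^*=D/(\mu_2-\mu_1)+O(\zeta)$. In that case
$$\mathrm{Go}-\mathrm{Stay}=\rho-D+a\sin\Big(\frac1a\Big(\mathsf Y_0+D\,\frac{\beta_2-\beta_1}{\mu_2-\mu_1}\Big)\Big)+O(\zeta).\tag{11}$$

The variable $\mathsf X_0$ is a shifted binomial. By unimodality and the local limit theorem, each value of $D\in\{0,\dots,\sqrt T-1\}$ has probability of order $1/\sqrt T$.

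*The oracle.* Consider the following policy, which knows the instance. It pulls arm 1 until, with at most $3\rho$ rounds left, the running $x$-total reaches or passes a multiple of $\sqrt T$. This multiple is necessarily $u$. If no such time occurs, then $D\ge3\rho$, and the policy earns $\Phi_0\ge\mathrm{Stay}=\Phi^*$.

At such a time, the policy evaluates the main term of (11), replacing the unseen parts of $\mathsf X_0$ and $\mathsf Y_0$ by their means. If the result is negative, it continues with arm 1 and earns at least $\mathrm{Stay}$. Otherwise it pulls arm 2 whenever the total is below $u$, and arm 1 at other times. It then finishes within $2$ of $u$, after $n^*+O(1)$ pulls of arm 2, and earns at least $\mathrm{Go}-O(1)$.

The prediction error is $O(\zeta)$. So a wrong decision costs $O(\zeta)$ and requires $|D-\rho|\le2a$. Therefore
$$T\cdot\mathrm{OPT}_T\ge\mathbf E\,\Phi^*-O(1+\zeta a/\sqrt T).\tag{12}$$

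*The learner.* Let $n_1=\rho/(\mu_2-\mu_1)$. Compare two instances $\nu,\nu'$ of the family that differ only in that $\beta_2'=\beta_2+\pi a/n_1$. Let $\mathcal A$ be the event
$$|D-\rho|\le a/100,\qquad\sin\big((\mathsf Y_0+n_1(\beta_2-\beta_1))/a\big)\le-\tfrac12 .$$
It depends only on table 1. The variables $\mathsf X_0$ and $\mathsf Y_0$ are independent, and $1\ll a\ll\sqrt T$. The local limit theorem thus gives $\mathbb P(\mathcal A)\ge ca/\sqrt T$.

On $\mathcal A$, (11) shows that $\mathrm{Go}-\mathrm{Stay}$ is at most $-a/3$ under $\nu$ and at least $a/3$ under $\nu'$. Let $N$ be the learner's number of pulls of arm 2, and let $n_0=\lceil\gamma a\rceil$ for a small constant $\gamma>0$. On $\mathcal A$ we have the following.

- Under $\nu$, if $N\ge n_0$, then $\Phi^*-\Phi_N\ge\gamma a$ by (10).
- Under $\nu'$, if $N<n_0$, then $\Psi_N^+<\mathrm{Stay}$, and so $\Phi^*-\Phi_N\ge a/4$.

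Given table 1 and the learner's randomization, the event $\{N\ge n_0\}$ is determined by the first $n_0$ entries of table 2. The divergence between their laws under $\nu$ and $\nu'$ is $O(n_0a^2/\rho^2)=O(\gamma)$. For small $\gamma$, Pinsker's inequality gives
$$\mathbb P_\nu(\mathcal A,\,N\ge n_0)+\mathbb P_{\nu'}(\mathcal A,\,N<n_0)\ge\mathbb P(\mathcal A)/2 .$$
By (10), $\Phi^*-\Phi_N\ge-O(1)$ throughout $\mathcal T$. Combining these bounds with (12) and $\zeta=o(a)$,
$$T\big(R(T,\nu)+R(T,\nu')\big)\ge c\,a^2/\sqrt T=c\,T^{1/6}k^{-8/3}.\tag{13}$$

*Conclusion.* Fix $\mu_1,\mu_2,\beta_1$ and an integer $C'$. Consider the set of $\beta_2$ such that $R(T_k,\nu)\le C'T_k^{-5/6}k^{-3}$ for all $k\ge100$. Suppose this set has positive measure. By Steinhaus's theorem, its difference set contains a neighborhood of zero. So, for all large $k$, it contains two points at distance exactly $\pi a/n_1$. This contradicts (13).

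The set is therefore null for every $C'$. Since $k$ is of order $\log\log T_k$, Fubini's theorem gives part 2. ∎
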